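# The number of extreme points in rational minimax approximation of matrix-valued functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how few extreme points a matrix-valued rational minimax approximant can have. The approximant has $g\ge2$ entries with numerator degrees $n_1,\dots,n_g$ and a common denominator of degree $d$. Its error is measured in the Frobenius norm on a finite set of nodes. The known lower bound is $\min_i n_i+2$, and Kolmogorov's criterion alone cannot improve it. We prove that a set of nodes is the extreme set of a minimax approximant with nonzero error, for some data, if and only if it has at least
$$\kappa=\min\{\kappa_0,\;2\min_i n_i+3\}$$
elements. Here $\kappa_0$ is the least $k\ge1$ with $\sum_i(k-n_i-1)_+\ge\min\{k,d+1\}$. The lower bound holds for every local minimizer and assumes neither strong duality nor nondegeneracy. For type $(n,d)$ with $n\ge d$ and data of affine dimension $r$, every minimax approximant has at least $n+2+\lfloor d/r\rfloor$ extreme points. This matches the 11 extreme points observed in an experiment of Zhang, Zhang, Zhang and Han. We also give a version for compact sets, and show that the bound is attained by generic analytic functions on small generic sets of real nodes.

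## 1 Introduction

Let $F$ be an $s\times t$ complex matrix-valued function sampled on a set $\mathcal X\subset\mathbb C$ of $m$ nodes. We list its $g=st$ entries as a vector, so that the Frobenius norm becomes the Euclidean norm $\|\cdot\|$. Fix nonnegative integers $n_1,\dots,n_g$ and $d$ with $m\ge\max_i n_i+d+2$, and put
$$\mathcal P=\mathbb P_{n_1}\times\dots\times\mathbb P_{n_g},\qquad \underline n=\min_i n_i .$$
Zhang, Zhang, Zhang and Han [1] introduced the problem
$$\eta_\infty=\inf_{P\in\mathcal P,\;q\in\mathbb P_d}e(P/q),\qquad e(R)=\max_{x\in\mathcal X}\|F(x)-R(x)\|^2. \tag{1.1}$$
We take $q$ without zeros in $\mathcal X$, which loses nothing [1, Section 2.1]. A minimizer $R=P/q$ is a *minimax approximant*. It is a *local minimax approximant* if $(P,q)$ locally minimizes $e$ as a function of the coefficients. The *extreme points* of $R$ form the set
$$\mathcal X_e(R)=\{x\in\mathcal X:\|F(x)-R(x)\|^2=e(R)\}.$$

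For $g=1$, Kolmogorov's criterion gives at least $n_1+d+2-\delta$ extreme points, where $\delta$ is the defect of the approximant; see [4, 5] and [3, Theorem 2.1]. Much less is known for $g\ge2$. Under strong duality, [1, Theorem 5.1(ii)] gives
$$|\mathcal X_e(R)|\ge\underline n+2. \tag{1.2}$$
The matrix-valued Kolmogorov criterion of Zhang and Zhang [2] yields the same bound for local minimizers, and we know of no better one. Yet (1.2) does not involve $d$ at all. For a $2\times2$ function and type $(6,6)$, the experiment in [1, Example 8.2] shows exactly 11 extreme points, whereas (1.2) gives 8 and the scalar count is 14.

We ask which number replaces $n+d+2$ when several functions share a denominator. Counting parameters suggests a candidate. Define
$$N(k)=\sum_{i=1}^g(k-n_i-1)_+,\qquad \kappa_0=\min\big\{k\ge1:N(k)\ge\min\{k,d+1\}\big\}. \tag{1.3}$$
On fewer than $\kappa_0$ nodes, the linearized interpolation problem has a nontrivial solution for all data.

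However, the scalar proof does not carry over. It rests on the Haar property of the tangent space. For $g\ge2$, the interpolation properties of that space depend on the polynomial relations among the entries of the unknown approximant. In fact, a nondegenerate approximant can satisfy Kolmogorov's criterion with only $\underline n+2$ extreme points, however large $d$ is (Example 2.1). We show that the exact answer is
$$\kappa=\min\{\kappa_0,\;2\underline n+3\}. \tag{1.4}$$
Since $\kappa_0\le\underline n+d+2$, we have $\kappa=\kappa_0$ whenever $d\le\underline n+1$. In particular,
$$\kappa=n+2+\lfloor d/g\rfloor\qquad\text{if } n_1=\dots=n_g=n\ge d-1. \tag{1.5}$$

*Contributions.*

1) The exact count:
- Every local minimax approximant with nonzero error has at least $\kappa$ extreme points (Theorem 3.1). For $g=1$ and $d\le n_1+1$, this removes the defect from the classical bound on finite sets.
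- For $g\ge2$, every subset of $\mathcal X$ with at least $\kappa$ elements is the extreme set of a minimax approximant for suitable data (Theorem 4.1).

2) Extensions:
- For minimax approximants of type $(n,d)$ with $n\ge d$, the number $g$ in (1.5) can be replaced by the affine dimension of the data (Corollary 3.1).
- For $d\le\underline n+1$, the bound holds on compact sets if the data are Lipschitz and the maxima of the error are nondegenerate (Theorem 3.2).
- In the setting of (1.5), generic analytic functions on small generic sets of real nodes have exactly $\kappa$ extreme points, a unique minimax approximant, and no duality gap (Theorem 5.1).

Our proof applies Kolmogorov's criterion to a whole family of approximants that agree at the extreme points. Their denominators have more freedom in phase than the multipliers can absorb. The closest earlier results are scalar. Saff and Varga [7] and Ruttan [8] showed that complex perturbations improve a best real approximant whose alternation set is short. Second-order conditions for complex approximation are studied in [3, 5, 6].

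*Paper organization.* Section 2 collects what follows from interpolation and from first-order conditions. Section 3 proves the lower bound, and Section 4 proves that it is sharp. Section 5 treats analytic functions on small sets. Section 6 returns to the examples of [1], and Section 7 concludes.

*Notation.*
- $\mathbb P_n$ is the space of complex polynomials of degree at most $n$, with $\mathbb P_n=\{0\}$ for $n<0$. Norms of polynomials are coefficient norms, and $a_+=\max\{a,0\}$.
- For vectors, $y\cdot v=\sum_i y_iv_i$, without conjugation. The vector $\boldsymbol e_1$ is the first unit vector.
- $\mathbb C^{\mathcal Z}$ is the space of functions on a finite set $\mathcal Z$, and $|_{\mathcal Z}$ denotes restriction. In a sum $\sum_{\mathcal Z}$, all functions are evaluated at the running point.
- $\omega_{\mathcal Z}(x)=\prod_{\zeta\in\mathcal Z}(x-\zeta)$.

## 2 Interpolation and Kolmogorov's criterion

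### 2.1 Linearized interpolation

Let $\mathcal Z\subseteq\mathcal X$ have $k$ points. For data $A=(a_i):\mathcal Z\to\mathbb C^g$, define
$$L_A:\ \mathbb P_d|_{\mathcal Z}\longrightarrow\prod_{i=1}^g\big(\mathbb C^{\mathcal Z}/\mathbb P_{n_i}|_{\mathcal Z}\big),\qquad u\mapsto(a_iu)_i .$$
Its kernel consists of the denominators $u$ for which $Au$ is interpolated by an element of $\mathcal P$. Its domain has dimension $\min\{k,d+1\}$ and its target has dimension $N(k)$.

We also use the linearized minimax problem
$$\min\big\{\eta:\ \|Aq-P\|^2\le\eta|q|^2\text{ on }\mathcal Z,\ \ P\in\mathcal P,\ q\in\mathbb P_d,\ q|_{\mathcal Z}\ne0\big\}. \tag{2.1}$$
The minimum is attained, because after normalizing $q|_{\mathcal Z}$ the constraints bound $P|_{\mathcal Z}$ along a minimizing sequence (compare [1, Theorem 2.1]). It is positive exactly when $L_A$ is injective. It is a lower bound for the maximal squared error on $\mathcal Z$ of every approximant. Hence a solution of (2.1) whose denominator has no zero in $\mathcal X$ minimizes that error.

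Put $c=1/\omega_{\mathcal Z}'$ on $\mathcal Z$. For $h\in\mathbb P_{k-1}$, the divided difference $\sum_{\mathcal Z}ch$ is the coefficient of $x^{k-1}$ in $h$. By counting dimensions,
$$\mathbb P_n|_{\mathcal Z}\ \text{ and }\ \mathbb P_{k-n-2}|_{\mathcal Z}\ \text{ annihilate each other exactly under }\ (u,v)\mapsto\sum_{\mathcal Z}c\,uv. \tag{2.2}$$

The next lemma is a form of the standard duality between interpolation and polynomial relations; see [10] for the background.

**Lemma 2.1.** *Let $R=P/q$ be an approximant, let $\mathcal K=\ker L_R$, and let*
$$\mathcal Y=\Big\{(y_0,y)\in\mathbb P_{k-d-2}\times\prod_{i=1}^g\mathbb P_{k-n_i-2}:\ y_0+y\cdot R=0\text{ on }\mathcal Z\Big\}.$$

(i) $\dim\mathcal K-\dim\mathcal Y=\min\{k,d+1\}-N(k)$.

(ii) *If $(y_0,y)\in\mathcal Y$, and $(\tilde P,\tilde q)\in\mathcal P\times\mathbb P_d$ satisfies $\tilde P=R\tilde q$ on $\mathcal Z$, then $y_0\tilde q+y\cdot\tilde P\equiv0$.*

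*Proof.* Consider the bilinear form $(y,u)\mapsto\sum_{\mathcal Z}c\,(y\cdot R)u$ on the spaces $\prod_i\mathbb P_{k-n_i-2}$ and $\mathbb P_d|_{\mathcal Z}$. They have dimensions $N(k)$ and $\min\{k,d+1\}$. By (2.2), the right kernel is $\mathcal K$. Also by (2.2), $y$ is in the left kernel exactly when $(y_0,y)\in\mathcal Y$ for some $y_0$, which is then unique. This gives (i). The polynomial in (ii) has degree at most $k-2$ and vanishes on $\mathcal Z$. ∎

### 2.2 The count under strong duality

For nonzero weights $w\ge0$ on $\mathcal X$, the dual function of [1] is
$$d(w)=\min\Big\{\sum_{\mathcal X}w\|Fq-P\|^2:\ P\in\mathcal P,\ q\in\mathbb P_d,\ \sum_{\mathcal X}w|q|^2=1\Big\}.$$
It is invariant under scaling of $w$ and satisfies $d(w)\le\eta_\infty$. *Strong duality* means that equality holds for some $w$. In that case the count is easy.

**Proposition 2.1.** *If $d(w)>0$, then $w$ has at least $\kappa_0$ nonzero components. If strong duality holds and $\eta_\infty>0$, then every minimax approximant has at least $\kappa_0$ extreme points.*

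*Proof.* If the support $\mathcal Z$ of $w$ has fewer than $\kappa_0$ points, then $L_F$ has a nonzero kernel, and so $d(w)=0$. If $d(w)=\eta_\infty$ and $R=P/q$ is a minimax approximant, then
$$\eta_\infty\sum_{\mathcal X}w|q|^2\le\sum_{\mathcal X}w|q|^2\|F-R\|^2 .$$
Thus $w$ vanishes outside $\mathcal X_e(R)$. ∎

### 2.3 Kolmogorov's criterion and its limits

We need the criterion of [2, Theorem 3.2] for pairs $(P,q)$ that may have common factors, so we include the proof.

**Lemma 2.2.** *Let $R=P/q$ be a local minimax approximant with $e(R)>0$. Put $\mathcal Z=\mathcal X_e(R)$ and $E=F-R$. There is a nonzero $w\ge0$ on $\mathcal Z$ such that*
$$\sum_{\mathcal Z}\frac wq\,\overline E\cdot(G-Rh)=0\qquad\text{for all }(G,h)\in\mathcal P\times\mathbb P_d. \tag{2.3}$$
*Consequently, some nonzero $(y_0,y)\in\mathcal Y$ satisfies $c\,y=w\overline E/q$ on $\mathcal Z$.*

*Proof.* The derivative of the squared error at a node, in the direction $(G,h)$, is $-2\operatorname{Re}\big(\overline E\cdot(G-Rh)/q\big)$. No direction makes it negative at every point of $\mathcal Z$. Gordan's theorem of the alternative gives the real part of (2.3), and multiplying $(G,h)$ by $\mathrm i$ gives the imaginary part.

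Taking $h=0$ and using (2.2) produces $y$. Taking $G=0$ then produces $y_0$. ∎

The following lemma lets one entry fix the denominator. We use it here and in Section 4.

**Lemma 2.3.** *Let $g\ge2$, let $q_0$ have exact degree $d$ and no zero in $\mathcal X$, and let $R_0=(0,1/q_0,0,\dots,0)$. For every neighborhood $U$ of $q_0$ in $\mathbb P_d$ there is $\varepsilon>0$ with the following property. If $\|P/q-R_0\|\le2\varepsilon$ on $\mathcal X$, then a nonzero scalar multiple of $q$ lies in $U$.*

*Proof.* Suppose $P^{(j)}/q^{(j)}\to R_0$ on $\mathcal X$, with $\|q^{(j)}\|=1$. Along a subsequence, $q^{(j)}\to q\ne0$ and the second numerators converge to some $p\in\mathbb P_{n_2}$. Then $pq_0=q$ on $\mathcal X$, and hence identically, because $m>n_2+d$. Comparing degrees shows that $p$ is a nonzero constant. So no such sequence can have all multiples of its denominators outside $U$. ∎

**Example 2.1.** Let $g\ge2$ and $n_1=\underline n$. Take real nodes $x_1<\dots<x_m$ and a real $q_0$ of exact degree $d$ that is positive on them. Put
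$$F=R_0+\varepsilon\phi\,\boldsymbol e_1,$$
where $\phi(x_\ell)=(-1)^\ell$ for $\ell\le\underline n+2$ and $\phi=0$ at the other nodes. The approximant $R_0$ has no defect and has exactly $\underline n+2$ extreme points. By (2.2), it satisfies (2.3) with $w=q_0|c|$.

For small $\varepsilon$, it is even optimal among approximants with real coefficients. Indeed, by Lemma 2.3 a better real approximant would have a denominator of constant sign on $\mathcal X$. Its first numerator would then alternate strictly in sign at $\underline n+2$ points, which is impossible.

Thus an improvement of (1.2) must use both complex coefficients and more than first-order information at $R$.

## 3 The lower bound without strong duality

### 3.1 A lemma on phases

The following lemma says that a space of dimension greater than $\nu$ contains phase patterns that no polynomial of degree less than $\nu$ can cancel. The degeneration in its proof is borrowed from the description of tropical linear spaces by chains of flats [11].

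**Lemma 3.1.** *Let $\nu\ge1$, and let $\mathcal S\subset\mathbb C$ be finite with $|\mathcal S|\ge2\nu$. Let $V\subseteq\mathbb C^{\mathcal S}$ be a complex subspace of dimension at least $\nu+1$ that contains a function without zeros. Then, for all $v$ in a dense open subset of $V$, the only $h\in\mathbb P_{\nu-1}$ for which $vh$ is real on $\mathcal S$ is $h=0$.*

*Proof.* Choose points $\zeta_1,\dots,\zeta_{\nu+1}\in\mathcal S$ whose evaluation functionals are linearly independent on $V$. Extend them to a set $\mathcal T\subseteq\mathcal S$ of $2\nu$ points. For $v,v'\in V$, let $\Delta(v,v')$ be the determinant of the $2\nu\times2\nu$ matrix with rows
$$\Big(v(x)\,[1,x,\dots,x^{\nu-1}],\ \ \overline{v'(x)}\,[1,\bar x,\dots,\bar x^{\nu-1}]\Big),\qquad x\in\mathcal T.$$
If $h\ne0$ and $vh=\overline{vh}$ on $\mathcal T$, then $\Delta(v,v)=0$. It therefore suffices to show that the polynomial $v\mapsto\Delta(v,v)$ on the real vector space $V$ is not identically zero. A polynomial in complex variables and their conjugates vanishes identically only if all its coefficients vanish. So it suffices to find one pair with $\Delta(v,v')\ne0$.

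For $0\le j\le\nu$, let $V_j$ consist of the elements of $V$ that vanish at $\zeta_1,\dots,\zeta_j$. Let $\mathcal A_j\subseteq\mathcal T$ be their common zero set. By independence, $\zeta_{j+1}\notin\mathcal A_j$. Therefore
$$\mathcal A_0\subsetneq\mathcal A_1\subsetneq\dots\subsetneq\mathcal A_\nu\subsetneq\mathcal T .$$
The sizes of these sets are $\nu+1$ distinct integers in $[0,2\nu-1]$. Two of them are congruent modulo $\nu$, and so they differ by exactly $\nu$. Call the corresponding sets $\mathcal A\subset\mathcal B$.

A generic element of $V_j$ has zero set exactly $\mathcal A_j$ in $\mathcal T$. Choose $a,b\in V$ with zero sets $\mathcal A$ and $\mathcal B$ in $\mathcal T$, and choose $u\in V$ without zeros. For small $\theta>0$ put
$$v=b+\theta u,\qquad v'=a+\theta u.$$
Divide the row of $x$ by $\overline{v'(x)}$. As $\theta\to0$,
$$\frac{v}{\overline{v'}}\longrightarrow\begin{cases}u/\bar u&\text{on }\mathcal A,\\ 0&\text{on }\mathcal B\setminus\mathcal A,\\ b/\bar a&\text{on }\mathcal T\setminus\mathcal B.\end{cases}$$
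The limit vanishes at exactly $\nu$ points. After reordering rows, the limiting matrix is block triangular. Its diagonal blocks are $\nu\times\nu$ Vandermonde matrices at distinct points, up to nonzero row factors. Hence $\Delta(v,v')\ne0$ for small $\theta$. ∎

### 3.2 The discrete problem

**Theorem 3.1.** *Every local minimax approximant $R=P/q$ of (1.1) with $e(R)>0$ has at least $\kappa$ extreme points.*

*Proof.* Put $\mathcal Z=\mathcal X_e(R)$, $k=|\mathcal Z|$ and $E=F-R$. Suppose that $k<\kappa$. With $\mathcal K$ and $\mathcal Y$ as in Lemma 2.1, this gives
$$\dim\mathcal K\ge\dim\mathcal Y+1,\qquad k\le2\underline n+2. \tag{3.1}$$

*Step 1: a family of local minimizers.* The function $u_0=q|_{\mathcal Z}$ lies in $\mathcal K$. Choose a linear map $u\mapsto(P_u,q_u)$ from $\mathcal K$ to $\mathcal P\times\mathbb P_d$ that sends $u_0$ to $(P,q)$ and satisfies
$$q_u=u,\qquad P_u=Ru\qquad\text{on }\mathcal Z.$$
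It can be prescribed on a basis containing $u_0$.

For $u$ near $u_0$, the approximant $R_u=P_u/q_u$ equals $R$ on $\mathcal Z$, and its squared errors at the other nodes stay below $e(R)$. Thus $e(R_u)=e(R)$ and $\mathcal X_e(R_u)=\mathcal Z$. Moreover, $(P_u,q_u)$ lies in an open set on which $e\ge e(R)$, so $R_u$ is itself a local minimax approximant.

The space $\mathcal Y$ depends only on the values of $R$ on $\mathcal Z$. Hence, for every $u\in\mathcal K$ near $u_0$, Lemma 2.2 gives weights $w\ge0$ and a nonzero $(y_0,y)\in\mathcal Y$ with
$$c\,y=w\overline E/u\qquad\text{on }\mathcal Z. \tag{3.2}$$
All these multipliers lie in the fixed nonzero space
$$\mathcal M=\{(y_0,y)\in\mathcal Y:\ y(x)\in\mathbb C\,\overline{E(x)}\text{ for all }x\in\mathcal Z\}.$$

*Step 2: the structure of $\mathcal M$.* Let $(y_0,y)$ and $(\tilde y_0,\tilde y)$ be nonzero elements of $\mathcal M$. For $1\le i,j\le g$, the minor $y_i\tilde y_j-y_j\tilde y_i$ vanishes on $\mathcal Z$. Its degree is at most $2(k-\underline n-2)$, which is less than $k$ by (3.1). So all these minors vanish identically.

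By Lemma 2.1(ii), $y_0=-y\cdot R$ and $\tilde y_0=-\tilde y\cdot R$ as rational functions. The two elements of $\mathcal M$ are therefore proportional over $\mathbb C(x)$. Divide one of them by the greatest common divisor of its $g+1$ entries, and call the result $(z_0,z)$. Then
$$z_0q+z\cdot P\equiv0, \tag{3.3}$$
and every element of $\mathcal M$ is a polynomial multiple of $(z_0,z)$. Note that $z(x)\ne0$ for $x\in\mathcal Z$. Otherwise (3.3) would give $z_0(x)=0$ as well, contradicting coprimality.

By (3.3), a polynomial multiple $h\,(z_0,z)$ belongs to $\mathcal Y$ exactly when it satisfies the degree bounds. This happens exactly when $h\in\mathbb P_{\mu-1}$, for some integer $\mu\ge1$. Since $z\not\equiv0$,
$$\mu\le k-\underline n-1,\qquad \mu\le\dim\mathcal Y. \tag{3.4}$$
Split $\mathcal Z$ into
$$\mathcal S=\{x\in\mathcal Z:z(x)\in\mathbb C\,\overline{E(x)}\},\qquad \mathcal S'=\mathcal Z\setminus\mathcal S.$$
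Such a multiple lies in $\mathcal M$ exactly when $h$ vanishes on $\mathcal S'$. Consequently,
$$\mathcal M=\{\omega_{\mathcal S'}\,h\,(z_0,z):h\in\mathbb P_{\nu-1}\},\qquad \nu=\mu-|\mathcal S'|\ge1. \tag{3.5}$$

*Step 3: counting dimensions.* From (3.4) and $|\mathcal S|\le2\underline n+2$ we obtain
$$\nu\le|\mathcal S|-\underline n-1\le|\mathcal S|/2. \tag{3.6}$$
From (3.1) and (3.4) we obtain
$$\dim\mathcal K\ge\mu+1=\nu+1+|\mathcal S'|. \tag{3.7}$$
Restriction to $\mathcal S$ lowers dimension by at most $|\mathcal S'|$. Hence $\dim\mathcal K|_{\mathcal S}\ge\nu+1$.

*Step 4: the contradiction.* On $\mathcal S$, write $c\,\omega_{\mathcal S'}z=\gamma\overline E$. The scalar function $\gamma$ has no zeros. The space $V=\gamma\,\mathcal K|_{\mathcal S}$ has dimension at least $\nu+1$ and contains the zero-free function $\gamma u_0$.

By (3.2) and (3.5), for every $u\in\mathcal K$ near $u_0$ there is a nonzero $h\in\mathbb P_{\nu-1}$ with
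$$\gamma u\,h=w\in\mathbb R\qquad\text{on }\mathcal S.$$
The functions $\gamma u|_{\mathcal S}$ fill a nonempty open subset of $V$. In view of (3.6), this contradicts Lemma 3.1. ∎

In particular, a best real approximant with nonzero error and fewer than $\kappa$ extreme points is strictly improved by arbitrarily small complex perturbations. This applies to Example 2.1 whenever $\kappa>\underline n+2$.

Entries that are linearly dependent modulo constants need only be counted once.

**Corollary 3.1.** *Let $n_1=\dots=n_g=n\ge d$. Suppose that the values of $F$ lie in a complex affine subspace of dimension $r\ge1$, and that $\eta_\infty>0$. Then every minimax approximant has at least $n+2+\lfloor d/r\rfloor$ extreme points.*

*Proof.* Since $n\ge d$, the class of approximants is invariant under adding constant vectors. We may thus assume that the values lie in a linear subspace $W$ of dimension $r$. Let $\Pi$ be the orthogonal projection onto $W$.

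If $R$ is a minimax approximant, then $\Pi R$ has the same type, and $\|F-\Pi R\|\le\|F-R\|$ at every node. So $\Pi R$ is a minimax approximant and $\mathcal X_e(\Pi R)\subseteq\mathcal X_e(R)$. In an orthonormal basis of $W$, it solves a problem with $r$ entries. Now apply Theorem 3.1 and (1.5). ∎

### 3.3 Compact sets

On an infinite set, Step 1 needs more care, since the error of $R_u$ could exceed $e(R)$ next to an extreme point. The relation (3.3) provides the required control.

**Theorem 3.2.** *Let $d\le\underline n+1$. Replace $\mathcal X$ in (1.1) by a compact set $\Omega\subset\mathbb C$, and let $F$ be Lipschitz on $\Omega$. Let $R=P/q$ be a local minimax approximant with $q$ zero-free on $\Omega$ and $e(R)>0$. Suppose that every extreme point $\zeta$ has a neighborhood in $\Omega$ on which*
$$\|F(x)-R(x)\|^2\le e(R)-\sigma|x-\zeta|^2$$
*for some $\sigma>0$. Then $R$ has at least $\kappa$ extreme points.*

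*Proof.* The extreme set $\mathcal Z$ is compact and discrete, hence finite. Lemma 2.2 holds with the same proof, by continuity and compactness. Suppose $|\mathcal Z|<\kappa$. Lemma 2.2 applied to $R$ gives $\mathcal M\ne\{0\}$, so Steps 2 and 3 above are unchanged.

Define $(P_u,q_u)$ as before and put $G_u=P_u-Rq_u$. This function is analytic near $\Omega$, depends linearly on $u$, and vanishes on $\mathcal Z$. Also $G_{u_0}=0$.

Since $(z_0,z)\in\mathcal Y$, Lemma 2.1(ii) gives $z\cdot G_u\equiv0$. Differentiating at $\zeta\in\mathcal S$ yields
$$\overline{E(\zeta)}\cdot G_u'(\zeta)=0. \tag{3.8}$$
Let $\mathcal K'$ be the subspace of those $u\in\mathcal K$ for which (3.8) also holds at every $\zeta\in\mathcal S'$. It contains $u_0$, and $\dim\mathcal K'\ge\nu+1$ by (3.7). By (3.6), $|\mathcal S|\ge\underline n+2\ge d+1$. Hence restriction to $\mathcal S$ is injective on $\mathcal K'$.

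Let $u\in\mathcal K'$ with $\theta=\|u-u_0\|$ small. We have $R_u-R=G_u/q_u$. On a fixed neighborhood of each $\zeta\in\mathcal Z$, it follows that
$$\|R_u-R\|\le C\theta|x-\zeta|,\qquad \big|\overline{E(\zeta)}\cdot(R_u-R)\big|\le C\theta|x-\zeta|^2,\qquad \|E(x)-E(\zeta)\|\le C|x-\zeta|.$$
Expanding the square gives
$$\|F-R_u\|^2\le e(R)-(\sigma-C'\theta)|x-\zeta|^2$$
on that neighborhood. Outside these neighborhoods the squared error stays below $e(R)$. Thus, for small $\theta$, the conclusions of Step 1 hold for $u\in\mathcal K'$. Step 4, with $\mathcal K'$ in place of $\mathcal K$, gives the contradiction. ∎

## 4 Sharpness of the bound

We return to finite node sets.

**Theorem 4.1.** *Suppose that $g\ge2$ or $\kappa=\kappa_0$. For every $\mathcal Z\subseteq\mathcal X$ with $|\mathcal Z|\ge\kappa$, there are data $F$ and a minimax approximant $R$ with $e(R)>0$ and $\mathcal X_e(R)=\mathcal Z$.*

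*Proof.* Fix $\mathcal Z_0\subseteq\mathcal Z$ with $k=\kappa$ points.

*Case 1: $\kappa=\kappa_0$.* Put $D=\min\{k,d+1\}$ and $N_i=(k-n_i-1)_+$, so that $\sum_iN_i\ge D$. Identify $\mathbb P_d|_{\mathcal Z_0}$ with $\mathbb P_{D-1}$, and define
$$\lambda_b(q)=\sum_{\mathcal Z_0}c\,x^bq,\qquad c=1/\omega_{\mathcal Z_0}'.$$
If $q\in\mathbb P_{D-1}$ has exact degree $j$, then $\lambda_{k-1-j}(q)\ne0$. For monomial data $A=(x^{\alpha_i})_i$, (2.2) shows that $q\in\ker L_A$ exactly when
$$\lambda_b(q)=0\qquad\text{for }\alpha_i\le b<\alpha_i+N_i,\quad 1\le i\le g.$$

We make two choices of exponents.

- Choose $\alpha_i\ge0$ so that these $g$ intervals cover $\{k-D,\dots,k-1\}$. Then $L_A$ is injective.
- Choose intervals of the same lengths inside $\{0,\dots,k-2\}$ that cover $\{k-D,\dots,k-2\}$. Call their starting points $\beta_i$, with $\beta_i=0$ if $N_i=0$. Then $\beta_i\le n_i$, so $B=(x^{\beta_i})_i$ lies in $\mathcal P$. Moreover, $\ker L_B$ consists of the constants.

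Put $F_\theta=B+\theta A$ on $\mathcal Z_0$. The map $L_{F_\theta}=L_B+\theta L_A$ is injective for all but finitely many $\theta$. Let $(P_\theta,q_\theta)$ solve (2.1) for these data, with $q_\theta\in\mathbb P_{D-1}$ and $\|q_\theta\|=1$. For small $\theta\ne0$ the optimal value is positive. It is $O(|\theta|^2)$, by comparison with $(B,1)$.

Every limit point of $q_\theta$ as $\theta\to0$ therefore lies in $\ker L_B$, and so is a nonzero constant. For small $\theta\neq0$, it follows that $q_\theta$ has no zero in $\mathcal X$. Then $R=P_\theta/q_\theta$ minimizes the maximal error on $\mathcal Z_0$.

Set $F=F_\theta$ on $\mathcal Z_0$ and $F=R$ elsewhere. Then $R$ is a minimax approximant on $\mathcal X$, and $\mathcal X_e(R)\subseteq\mathcal Z_0$. By Theorem 3.1, $\mathcal X_e(R)=\mathcal Z_0$. Finally, change $F$ to $R+\sqrt{e(R)}\,\boldsymbol e_1$ on $\mathcal Z\setminus\mathcal Z_0$. The approximant remains optimal, and its extreme set becomes $\mathcal Z$.

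*Case 2: $\kappa=2\underline n+3$ and $g\ge2$.* Assume $n_1=\underline n$, and put $\nu=\underline n+1$. Apply Lemma 3.1, with $V=\mathbb C^{\mathcal S}$, to each subset $\mathcal S\subset\mathcal Z_0$ of $2\nu$ points. We obtain a zero-free $v$ on $\mathcal Z_0$ such that any $2\nu$ of the $2\nu+1$ real functionals
$$h\mapsto\operatorname{Im}\big(v(x)h(x)\big),\qquad x\in\mathcal Z_0,$$
are linearly independent on $\mathbb P_{\underline n}$.

This space has real dimension $2\nu$. So the functionals satisfy a linear relation in which every coefficient is nonzero. Rescaling each $v(x)$ by a real factor, we may assume that $|v|=1$ and that all coefficients are positive. Hence $\min_{\mathcal Z_0}\operatorname{Im}(vh)<0$ for every nonzero $h\in\mathbb P_{\underline n}$.

Take $q_0$ and $R_0$ as in Lemma 2.3. By compactness of the unit sphere of $\mathbb P_{\underline n}$, there is a neighborhood $U$ of $q_0$ such that
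$$\min_{\mathcal Z_0}\operatorname{Im}\big(v\,q_0\,h/q\big)\le0\qquad\text{for all }h\in\mathbb P_{\underline n},\ q\in U. \tag{4.1}$$
Define $\phi$ by $\bar\phi=-\mathrm i\,vq_0/|q_0|$ on $\mathcal Z_0$, by $\phi=1$ on $\mathcal Z\setminus\mathcal Z_0$, and by $\phi=0$ elsewhere. With $\varepsilon$ from Lemma 2.3, put $F=R_0+\varepsilon\phi\,\boldsymbol e_1$. Then $e(R_0)=\varepsilon^2$ and $\mathcal X_e(R_0)=\mathcal Z$.

Suppose $e(P/q)<\varepsilon^2$. By Lemma 2.3 we may scale the pair so that $q\in U$. Let $p_1$ be the first numerator. By (4.1), $\operatorname{Re}(\bar\phi\,p_1/q)\le0$ at some point of $\mathcal Z_0$. At that point $|\varepsilon\phi-p_1/q|\ge\varepsilon$, a contradiction. Thus $R_0$ is a minimax approximant. ∎

## 5 Analytic functions on small sets of nodes

Theorem 4.1 uses specially constructed data. We now show that the minimal count is also the typical one for analytic functions on small real node sets. In the scalar case, the convergence to a Padé approximant in the theorem below goes back to Walsh [9].

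Throughout this section, $n_1=\dots=n_g=n\ge d-1$. Put $b=\lfloor d/g\rfloor$, so that $\kappa=n+2+b$. For $F$ analytic near $0$, define
$$\Lambda_k q=\big([x^j](Fq)\big)_{n<j<k},\qquad v(q)=[x^{\kappa-1}](Fq),\qquad q\in\mathbb P_d,$$
where $[x^j]$ denotes a Taylor coefficient. We call $F$ *normal* if both of the following hold:

- $\Lambda_\kappa$ is injective;
- $\Lambda_{\kappa-1}$ maps $\{q:q(0)=0\}$ onto $\mathbb C^{gb}$.

These are rank conditions on finitely many Taylor coefficients. The first holds for the entries $f_i=x^{(n+1-(i-1)(b+1))_+}$, and the second for $f_i=x^{n-(i-1)b}$. In both cases the maps simply read off coefficients of $q$. Hence normality holds outside a proper algebraic set of Taylor coefficients.

For normal $F$, the set $\{q\in\ker\Lambda_{\kappa-1}:q(0)=1\}$ is nonempty, and $v$ is injective on $\ker\Lambda_{\kappa-1}$. So $\|v(q)\|$ has a unique minimizer $q^\circ$ on this set, and $v^\circ=v(q^\circ)\ne0$. Let $P^\circ$ be the Taylor polynomial of degree $n$ of $Fq^\circ$. Thus $P^\circ/q^\circ$ is the simultaneous Padé approximant with the smallest leading error coefficient.

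Let $\Xi\subset\mathbb C$ be a finite set of at least $n+d+2$ points. Let $T$ be the monic polynomial of degree $\kappa-1$ with the least maximum modulus $\tau>0$ on $\Xi$. By the classical theory of polynomial approximation, $T$ is unique, and $|T|=\tau$ at no fewer than $\kappa$ points of $\Xi$.

**Theorem 5.1.** *Let $F$ be normal, and take $\mathcal X=\varepsilon\Xi$. For all sufficiently small $\varepsilon>0$, the following hold.*

(i) *There is a unique minimax approximant $R_\varepsilon=P_\varepsilon/q_\varepsilon$, normalized by $q_\varepsilon(0)=1$, and strong duality holds.*

(ii) *As $\varepsilon\to0$, we have $(P_\varepsilon,q_\varepsilon)\to(P^\circ,q^\circ)$ and*
$$\varepsilon^{1-\kappa}(F-R_\varepsilon)(\varepsilon\xi)\longrightarrow v^\circ T(\xi),\qquad\xi\in\Xi.$$

(iii) *If $|T|=\tau$ at exactly $\kappa$ points of $\Xi$, then $R_\varepsilon$ has exactly $\kappa$ extreme points. This hypothesis holds for almost every $\Xi\subset\mathbb R$ of a given size.*

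*Proof.* *Step 1: an upper bound.* By normality, for each $0\le j\le\kappa-2$ there is a pair $(P_j,q_j)\in\mathcal P\times\mathbb P_d$ with $q_j(0)=0$ and
$$Fq_j-P_j=v^\circ x^j+O(x^{\kappa-1}). \tag{5.1}$$
Write $T(\xi)=\xi^{\kappa-1}+\sum_jt_j\xi^j$, and consider the pair
$$(P^\circ,q^\circ)+\sum_jt_j\varepsilon^{\kappa-1-j}(P_j,q_j).$$
At $\varepsilon\xi$, its residual $Fq-P$ is $\varepsilon^{\kappa-1}v^\circ T(\xi)+O(\varepsilon^\kappa)$ and its denominator is $1+O(\varepsilon)$. Hence
$$\sqrt{\eta_\infty}\le\varepsilon^{\kappa-1}\big(\tau\|v^\circ\|+O(\varepsilon)\big). \tag{5.2}$$

*Step 2: compactness.* Let $\varepsilon\to0$ along a sequence. Take pairs $(P,q)$, depending on $\varepsilon$, with $\|q\|=1$. Since $n\le\kappa-2$, Taylor's formula gives
$$H_\varepsilon(\xi):=\varepsilon^{1-\kappa}(Fq-P)(\varepsilon\xi)=\sum_{j\le\kappa-2}\varepsilon^{j+1-\kappa}\,[x^j](Fq-P)\,\xi^j+v(q)\xi^{\kappa-1}+O(\varepsilon).$$
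Suppose $H_\varepsilon$ is bounded at $\kappa$ fixed points of $\Xi$. Then the coefficients in the sum are bounded. Along a subsequence, therefore:

- $q\to\hat q\in\ker\Lambda_{\kappa-1}$, with $\|\hat q\|=1$;
- $P$ tends to the Taylor polynomial of degree $n$ of $F\hat q$;
- $H_\varepsilon$ tends to a vector polynomial $H$ of degree $\kappa-1$ with leading coefficient $v(\hat q)\ne0$.

*Step 3: existence and (ii).* Apply Step 2 to arbitrary normalized solutions of (2.1) on $\mathcal X$. Projecting $H$ onto $v(\hat q)$ and using (5.2), we get
$$\tau\|v(\hat q)\|\le\max_\Xi\|H\|\le\tau\|v^\circ\|\,|\hat q(0)|.$$
Thus $\hat q(0)\ne0$, and $\hat q=\hat q(0)q^\circ$ by the definition of $q^\circ$.

Rescale so that $\hat q=q^\circ$. By the uniqueness of $T$, the component of $H$ along $v^\circ$ is $v^\circ T$. The orthogonal component then vanishes wherever $|T|=\tau$. Its degree is at most $\kappa-2$, so it is zero.

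Every sequence has such a subsequence. Hence, for small $\varepsilon$, all solutions of (2.1) have denominators without zeros in $\mathcal X$. They are then exactly the minimax approximants, and they satisfy (ii).

*Step 4: strong duality and uniqueness.* Fix a minimax approximant $R_\varepsilon$ for each $\varepsilon$. Let $w_\varepsilon$ be weights from Lemma 2.2 with sum 1, regarded as functions on $\Xi$. By (5.1) and (ii),
$$(P_j-R_\varepsilon q_j)(\varepsilon\xi)=-\varepsilon^j\big(v^\circ\xi^j+O(\varepsilon)\big).$$
Insert $(G,h)=(P_j,q_j)$ in (2.3). Every limit point $w$ of $w_\varepsilon$ then satisfies
$$\sum_\Xi w\,\overline T\,\xi^j=0,\qquad 0\le j\le\kappa-2.$$
Moreover, $w$ is supported where $|T|=\tau$. Therefore $w$ has at least $\kappa$ nonzero components.

Consider the Hermitian form
$$\mathcal H(P,q)=\sum_{\mathcal X}\frac{w_\varepsilon}{|q_\varepsilon|^2}\Big(\|Fq-P\|^2-\eta_\infty|q|^2\Big).$$
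Equation (2.3) says that $(P_\varepsilon,q_\varepsilon)$ lies in its kernel. We claim that, for small $\varepsilon$, the form is positive definite on the hyperplane $q(0)=0$.

If not, take nonzero pairs in this hyperplane with $\mathcal H\le0$, along a sequence $\varepsilon\to0$ on which $w_\varepsilon$ converges. The weights are eventually bounded below at $\kappa$ points. Since $\kappa>n$, this excludes $q=0$, and we may normalize $\|q\|=1$. Now $\eta_\infty|q|^2=O(\varepsilon^{2\kappa})$ on $\mathcal X$, so $H_\varepsilon\to0$ at those $\kappa$ points. By Step 2, the limit $H$ is a nonzero polynomial of degree $\kappa-1$ with $\kappa$ zeros, a contradiction.

It follows that $\mathcal H\ge0$, with equality only on the line through $(P_\varepsilon,q_\varepsilon)$. Nonnegativity gives $d(w_\varepsilon/|q_\varepsilon|^2)\ge\eta_\infty$, which is strong duality. Every minimax pair has $\mathcal H\le0$, which gives uniqueness.

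*Step 5: the count.* By (ii), for small $\varepsilon$ every extreme point has the form $\varepsilon\xi$ with $|T(\xi)|=\tau$. Theorem 3.1 now gives the first assertion of (iii).

For real $\Xi$, the polynomial $T$ is real. Suppose $T=\pm\tau$ at $\kappa+1$ nodes. The signs are not all equal, since $\deg T=\kappa-1$, and their divided difference of order $\kappa$ vanishes. For each nonconstant sign pattern this is a nontrivial algebraic condition on the nodes. Indeed, the divided difference is unbounded as two nodes with opposite signs approach each other. Such node sets have measure zero. ∎

## 6 Examples

**Example 6.1.** The buckling function of [1, Example 8.2] has the form
$$F(x)=\begin{bmatrix}a(x)+10&b(x)\\ b(x)&a(x)+4\end{bmatrix}.$$
Its values lie in a complex affine plane. For type $(6,6)$, Corollary 3.1 gives at least
$$6+2+\lfloor6/2\rfloor=11$$
extreme points on any node set with $\eta_\infty>0$. This is the number reported in [1], so the observed count is the least possible. Theorem 5.1 indicates why equality is to be expected, although it does not prove equality for the particular nodes of that experiment. For type $(10,10)$, the bound is 17, compared with 12 from (1.2).

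**Example 6.2.** The duplexer of [1, Example 8.3] has numerator degrees $(20,12,12)$ and $d=20$. Here $N(22)=19$ and $N(23)=22$, and one finds $\kappa=\kappa_0=23$. The bound (1.2) is 14. Proposition 2.1 also limits the filtering step of the m-d-Lawson iteration in [1]: if fewer than 23 nodes are retained, then the dual function vanishes for all data.

**Example 6.3.** Let $g=2$, $(n_1,n_2)=(0,2)$ and $d=2$. Then $\kappa=3$ and $\kappa_0=4$. Case 2 of Theorem 4.1 produces a minimax approximant without defect that has three extreme points, the least possible number. By Proposition 2.1, strong duality fails for these data. This contrasts with the scalar discrete problem, where a minimal number of extreme points forces Ruttan's sufficient condition [3, 5].

## 7 Conclusions

We have determined which subsets of a finite node set can be extreme sets of matrix-valued rational minimax approximants. For two or more entries, they are exactly the subsets with at least $\kappa$ points. The results describe what becomes of the scalar count $n+d+2$:

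- For type $(n,d)$ with $n\ge d$, a denominator shared by $r$ independent functions guarantees $\lfloor d/r\rfloor$ extreme points beyond the polynomial count $n+2$, and no more in general.
- This gain depends on complex coefficients. With real coefficients, $\underline n+2$ extreme points can suffice for every $d$.
- For generic analytic functions on small generic real node sets, the minimal count is attained and the dual problem of [1] has no gap.

On infinite compact sets, our proof requires $d\le\underline n+1$, Lipschitz data and quadratic decay of the error at its maxima. We have not determined the minimal count without these assumptions.

## References

[1] L.-H. Zhang, Y.-N. Zhang, C. Zhang and S. Han, Rational minimax approximation of matrix-valued functions, arXiv:2508.06378, 2025.

[2] L.-H. Zhang and C. Zhang, Rational minimax approximations for matrix-valued functions: existence, optimality and algorithms, arXiv:2607.22576, 2026.

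[3] L.-H. Zhang, Optimality conditions for rational minimax approximations: bridging Ruttan's criteria to dual-based methods, arXiv:2602.07862, 2026.

[4] D. E. Wulbert, On the characterization of complex rational approximations, *Illinois J. Math.* 24 (1980), 140–155.

[5] A. Ruttan, A characterization of best complex rational approximants in a fundamental case, *Constr. Approx.* 1 (1985), 287–296.

[6] J.-P. Thiran and M.-P. Istace, Optimality and uniqueness conditions in complex rational Chebyshev approximation with examples, *Constr. Approx.* 9 (1993), 83–103.

[7] E. B. Saff and R. S. Varga, Nonuniqueness of best complex rational approximations to real functions on real intervals, *J. Approx. Theory* 23 (1978), 78–85.

[8] A. Ruttan, The length of the alternation set as a factor in determining when a best real rational approximation is also a best complex rational approximation, *J. Approx. Theory* 31 (1981), 230–243.

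[9] J. L. Walsh, Padé approximants as limits of rational functions of best approximation, real domain, *J. Approx. Theory* 11 (1974), 225–230.

[10] A. C. Antoulas, J. A. Ball, J. Kang and J. C. Willems, On the solution of the minimal rational interpolation problem, *Linear Algebra Appl.* 137/138 (1990), 511–573.

[11] F. Ardila and C. J. Klivans, The Bergman complex of a matroid and phylogenetic trees, *J. Combin. Theory Ser. B* 96 (2006), 38–49.
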